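# Learning across a cut: Near-optimal single-copy stabilizer learning in two laboratories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qubit stabilizer state can be learned from $O(n)$ copies by entangling different copies or, as was recently shown, by adaptively entangling the qubits within each copy. We ask what happens when every copy is split between two laboratories that have no quantum memory, no quantum channel and no prior entanglement. We give a polynomial-time protocol that learns any stabilizer state with at most $k$ ebits across the cut from $O(n\log(k+2))$ copies. It finds Bell pairs inside the unknown state and uses them to find more. Some overhead is unavoidable for local difference sampling, the primitive on which the protocol is built: we prove that it requires $\Omega(n\log\log n)$ copies. Finally, a laboratory that receives no help needs $\Theta(r2^k)$ copies to learn a marginal with $r$ stabilizer generators and entropy $k$. This lower bound holds for arbitrary adaptive single-copy measurements, and determines the single-copy complexity of learning mixed stabilizer states.

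## 1. Introduction

Stabilizer states are the standard resource of quantum networks and modular quantum computers. In these settings the qubits of one state sit in different places, and classical messages between those places are much cheaper than quantum operations.

Two methods identify an unknown $n$-qubit stabilizer state efficiently from the optimal number $\Theta(n)$ of copies. Bell sampling [2] acts on each qubit position separately, but needs two copies at once. The recent algorithm of Bittel, Eisert, Gong, Mele and Schatzki [1] handles one copy at a time, but applies adaptively chosen Clifford circuits across all of its qubits. Two separated laboratories without quantum memory can run neither.

For such laboratories we know of no previous subquadratic bound. Single-qubit measurements learn quadratic phase states from $O(n^2)$ copies, and non-adaptive single-copy measurements cannot do better [3, 4]. This leads to the following question:

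> *Does the advantage of adaptivity survive when each copy is cut in two?*

We show that it survives up to a logarithm. If the entanglement entropy across the cut is at most $k$, local Clifford measurements and classical communication learn the state from $O(n\log(k+2))$ copies (Theorem 2.1).

The idea is to let the unknown state supply the missing quantum channel. The first $s$ rounds of the algorithm of Ref. [1] need only $s$ Bell pairs per copy, and they expose about $s/2$ uniformly random stabilizers. Random stabilizers tend to anticommute on each side of the cut, so they locate further Bell pairs inside every future copy. The supply of Bell pairs therefore grows geometrically. Teleporting a state through its own entanglement is an idea of Matsumoto [5], whose protocol acts collectively on many copies. Here it is done within one copy, using Bell pairs that first have to be found.

We then ask whether the overhead is necessary. Our protocol, like those of Refs. [1, 7, 8, 9], is built on *difference sampling*: two copies are measured in the same stabilizer basis and the outcomes are compared. With global bases, $O(n)$ difference samples suffice. With bases that factor across one cut, we prove that $\Omega(n\log\log n)$ are needed, however they are chosen (Theorem 3.1). We do not close the gap between $\log\log n$ and $\log n$, and for unrestricted local measurements we have only the usual $\Omega(n)$ lower bound.

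Finally, we consider a laboratory that must learn its share alone. Its marginal is the maximally mixed state of a stabilizer code with $r$ generators and $k$ logical qubits, which Bell sampling learns from $O(r+k)$ copies. For single copies, Cho and Kim [9] proved an $\Omega(2^k)$ lower bound for learning the stabilizer group, by reduction to the detection of one hidden Pauli operator [10, 11]. The method of Ref. [1] spends $O(2^k)$ copies on every generator, and its authors ask, for pure states, whether this repeated cost is intrinsic. We prove that for mixed states it is. The complexity is $\Theta(r2^k)$ for arbitrary adaptive measurements (Theorem 4.1).

The proof reveals occasional stabilizers, with probabilities chosen to cancel the information gained by the learner. It is related in spirit to pinning arguments [12, 13].

### Conventions

Learning means exact identification with probability at least $2/3$. Logarithms are binary.

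Alice holds $n_A$ qubits and Bob holds $n_B=n-n_A$. Pauli labels lie in $\mathbb F_2^{2n}$, with symplectic form $[\cdot,\cdot]=[\cdot,\cdot]_A+[\cdot,\cdot]_B$. The labels of the stabilizers of a pure stabilizer state form a Lagrangian, that is, a maximal isotropic subspace $L$. The rank of $[\cdot,\cdot]_A$ on $L$ is twice the entanglement entropy [6]. We write $\Phi$ for a Bell pair.

A *code state* is the maximally mixed state on a stabilizer code, and $V$ denotes its space of stabilizer labels. We identify a Lagrangian $M$ with its joint eigenbasis. When two copies of a code state are measured in $M$, the ratio of the observed eigenvalues is $(-1)^{x(\cdot)}$ for a linear functional $x$ on $M$. This *difference sample* is uniform among the functionals that vanish on $V\cap M$. For a pure state it is distributed as $[\ell,\cdot]|_M$ with $\ell$ uniform in $L$, so it carries the same information as the coset $\ell+M$.

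## 2. Learning with classical communication

In coordinate-free form, the update of Ref. [1] is as follows. Take a difference sample $x$ in the current basis $M$. If $x=0$, keep $M$. Otherwise exactly two other Lagrangians contain $\ker x$, and we replace $M$ by one of them at random.

To see the difficulty caused by a cut, take $(|00\rangle+i|11\rangle)/\sqrt2$, with stabilizers $ZZ$, $XY$ and $YX$. The computational basis contains $ZZ$. After a nonzero difference, the update keeps $ZZ$ and adds $XX$ or $XY$, and either choice is an entangled basis. If each party instead updates its own qubit, the new basis may contain $XY$ or $YX$, but it has lost $ZZ$. Local updates thus lose the monotone progress on which Ref. [1] relies.

**Theorem 2.1 (Main theorem).** *Let $\psi$ be an unknown $n$-qubit stabilizer state shared by Alice and Bob, with entanglement entropy at most $k$. Algorithm 1 learns $\psi$ in polynomial time from*
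$$N=O\big(n\log(k+2)\big)$$
*copies, using only local single-copy Clifford measurements and classical communication. In particular, $O(n\log n)$ copies suffice for every state and every cut.*

The proof uses three lemmas. The first recasts the analysis of Ref. [1] so as to describe which stabilizers are exposed. We state it for code states for later use.

**Lemma 2.2 (Updates expose random stabilizers).** *Consider a code state on $m$ qubits with $q$ logical qubits. Let $M_s$ be the basis reached from $M_0$ by $s$ updates.*

1. *The subspace $M_s\cap M_0$ has codimension at most $s$ in $M_0$.*
2. *The space $M_s$ contains a list of independent uniform elements of $V$, to which each round contributes one element independently with probability $2^{-q-1}$.*
3. *Another $2(m+j)$ copies measured in $M_s$ determine $V\cap M_s$ and its signs, except with probability $2^{-j}$. We call this step a read-out.*

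*Proof.* Each update retains a hyperplane of the current Lagrangian, which gives the first claim.

For the second, let $D=V\cap M$. Since $D\subseteq\ker x$, no stabilizer is ever lost. The map $\ell\mapsto[\ell,\cdot]|_M$ on $V$ has kernel $D$, so its image has index $2^q$ among the functionals vanishing on $D$. With probability $2^{-q}$ we may therefore write $x=[\ell,\cdot]|_M$ with $\ell$ uniform in $V$. If $x\ne0$, then $\ker x+\langle\ell\rangle$ is one of the two candidates, and we list $\ell$ when it is chosen. If $x=0$, then $\ell\in M$ already, and we list it with probability $1/2$. The law of this contribution does not depend on the past.

For the third, intersect the kernels of $m+j$ difference samples. Each element of $M_s\setminus V$ survives with probability $2^{-m-j}$. Any one outcome gives the signs. ∎

**Lemma 2.3 (Entanglement cost).** *If $M_0$ is a product basis, Alice and Bob can measure in $M_s$ using $s$ Bell pairs.*

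*Proof.* By Lemma 2.2, $M_s$ contains a subspace of codimension at most $s$ in Alice's half of $M_0$. After a Clifford on her side, $M_s$ therefore contains the single-qubit $Z$ operators of all but at most $s$ of her qubits. She measures these operators and teleports her other qubits to Bob, who measures the remaining generators. ∎

**Lemma 2.4 (Finding Bell pairs).** *Let $\psi'$ be a stabilizer state with Lagrangian $L'$ and entanglement entropy $\kappa$. Let $W\le L'$ be a $2g$-dimensional subspace on which $[\cdot,\cdot]_A$ is nondegenerate.*

1. *From $W$ and its signs one can efficiently compute local Cliffords that map $\psi'$ to $\Phi^{\otimes g}\otimes\psi''$.*
2. *If $g<\kappa$ and $u,v$ are independent and uniform in $L'$, then $W+\langle u,v\rangle$ is nondegenerate of dimension $2g+2$ with probability at least $3/8$.*

*Proof.* The first claim is the standard normal form [6]. Choose a symplectic basis of $W$ for $[\cdot,\cdot]_A$. Since $L'$ is isotropic, it is also symplectic for $[\cdot,\cdot]_B$. Each party can thus map its parts of the basis to $X_1,Z_1,\dots,X_g,Z_g$. After a Pauli correction, the stabilizer group contains that of $\Phi^{\otimes g}$.

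For the second, write $L'=W\oplus W'$, where $W'$ is the orthogonal complement for $[\cdot,\cdot]_A$. The form has rank $2(\kappa-g)$ on $W'$. The projections of $u,v$ to $W'$ are uniform, so they pair to $1$ with probability $(1-4^{g-\kappa})/2\ge3/8$. ∎

---

**Algorithm 1: Stabilizer learning in two laboratories**

The parties maintain a local Clifford $U=U_A\otimes U_B$ such that $U\psi=\Phi^{\otimes s}\otimes\psi'$, and apply it to every new copy. Initially $U=I$ and $s=0$.

1. Repeat for $J=O(\log(k+2))$ epochs:
   - If $s\ge2$, perform $s$ updates on $\psi'$, starting from the computational basis, and then a read-out. Implement each measurement by Lemma 2.3, using the Bell pairs of the same copy.
   - If $s\le1$, do the following twice. Take a difference sample of $\psi'$ in the computational basis. Let each party update its half of the basis using its half of the sample, and perform a read-out.
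   - In the span of the stabilizers just read out, choose a largest subspace on which $[\cdot,\cdot]_A$ is nondegenerate. Extract its Bell pairs by Lemma 2.4, and update $U$ and $s$.
2. Let each party learn its share of $\psi'$ by the algorithm of Ref. [1].
3. Return $U^\dagger(\Phi^{\otimes s}\otimes\psi'_A\otimes\psi'_B)$.

---

*Proof of Theorem 2.1.* Assume first that all read-outs are exact. Call an epoch *productive* if it leaves $\psi'$ unentangled or increases $s$ by at least $(s+1)/128$. We claim that every epoch is productive with conditional probability at least $3/128$. Let $\kappa\geq1$ be the entanglement entropy of $\psi'$ at its start.

Suppose that $s\le1$, and write the difference sample as $[\ell,\cdot]$ with $\ell$ uniform in $L'$. For every $\ell$, each party's new basis contains its part of $\ell$ with probability at least $1/2$, independently. Hence each attempt exposes a uniform element of $L'$ with probability $1/4$. By Lemma 2.4, the two attempts yield a Bell pair with probability at least $(1/4)^2(3/8)=3/128$.

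Suppose that $s\ge2$, and group the updates into $\lfloor s/2\rfloor\ge s/3$ pairs. By Lemma 2.2 with $q=0$ and Lemma 2.4, each pair yields a further Bell pair with conditional probability at least $3/32$, until all $\kappa$ are found. The gain therefore stochastically dominates $\min(\kappa,Y)$, where $Y\sim\mathrm{Bin}(\lfloor s/2\rfloor,3/32)$. Since $Y\le\lfloor s/2\rfloor$, we have $\Pr[Y\ge\mathbb EY/2]\ge3/64$. Moreover $\mathbb EY/2\ge s/64$, which proves the claim.

Since $s\le k$, the state $\psi'$ is unentangled after $O(\log(k+2))$ productive epochs. By Markov's inequality, $J=O(\log(k+2))$ epochs achieve this with probability at least $9/10$.

Choose $j=\lceil\log(20J)\rceil$ in Lemma 2.2, so that all of the at most $2J$ read-outs are exact with probability at least $9/10$. Run each of the two final learners with failure probability $1/20$. The total failure probability is at most $3/10$. Every epoch, and the final step, uses $O(n)$ copies and polynomial time. ∎

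The parties never need to wait for a message while holding a copy. The Pauli corrections in Lemma 2.3 only shift Bob's outcomes by a linear function of Alice's, so they can be applied to the classical record. Every copy is then measured in a product of two stabilizer bases. Wrong signs on the Bell pairs cause a constant shift, which cancels in differences. Thus the protocol finds $L$ from difference samples in product bases alone.

## 3. A superlinear lower bound for local difference sampling

A *local difference-sampling learner* adaptively chooses product bases $M=M^A\oplus M^B$ and receives a difference sample in each. Communication and computation are unlimited. By the preceding remark, such a learner can find $L$ with $O(n\log n)$ samples. We now show that it cannot match the linear complexity of Ref. [1].

**Theorem 3.1 (The cost of a cut).** *For $n_A=n_B=n/2$, every local difference-sampling learner that identifies $L$ needs $\Omega(n\log\log n)$ samples.*

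Let $h=n/2$ be large and set $t=\lfloor h/4\rfloor$. The hard instance is
$$L=\{(a,Ca):a\in\mathbb F_2^{2h}\},\qquad C\text{ uniform in }\mathrm{Sp}(2h,\mathbb F_2).$$
We may assume that the learner is deterministic. Its $i$th sample is $(a_i+M_i^A,\;Ca_i+M_i^B)$, where the hidden vectors $a_i$ are independent and uniform.

Let $d_i=\dim(L\cap M_i)\le h$. With global bases, $d_i$ can grow linearly in $i$. The next lemma shows that this is extremely unlikely for product bases.

**Lemma 3.2.** *Fix a strategy that takes $t$ samples, and let $d=\max_{i\le t}d_i$. There is an event $F$, with $\Pr[F^c\mid C]\le t^22^{t-h}$ for every $C$, such that*
$$\Pr[F\text{ and }d>3j]\le2^{\,h-j^3/(2h)}\qquad(0\le j\le h).$$

*Proof.* Write $U_i=\langle a_1,\dots,a_{i-1}\rangle$ and $g_i=\dim(M_i^A\cap U_i)$. Let $F$ be the event that $a_{i'}\notin M_i^A+U_{i'}$ for all $i\le i'\le t$. Each of these subspaces has dimension at most $h+t$ and is fixed before $a_{i'}$ is drawn. This gives the bound on $\Pr[F^c\mid C]$. On $F$, the $a_i$ are linearly independent, and
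$$U_\tau\cap(M_i^A+U_i)=U_i\qquad(i\le\tau\le t).\tag{1}$$

*Step 1: $d_i$ is not much larger than $g_i$.* Let $\Lambda$ be the span of the vectors $(a_s,Ca_s)$ with $s<i$. Then $\dim(\Lambda\cap M_i)\le g_i$. Hence the Lagrangians $L/\Lambda$ and $((M_i\cap\Lambda^\perp)+\Lambda)/\Lambda$ of $\Lambda^\perp/\Lambda$ meet in dimension at least $d_i-g_i$.

If $L$ were uniform among all Lagrangians, then conditioned on the hidden vectors drawn from it so far, the first of these would be uniform and the second fixed. A Lagrangian in $\mathbb F_2^{2m}$ has at most $4\cdot2^{j(m-j)}$ subspaces of dimension $j$. Each lies in a uniform Lagrangian with probability $\prod_{s=0}^{j-1}(2^{m-s}+1)^{-1}$. An intersection of dimension at least $j$ therefore has probability at most $4\cdot2^{-j^2/2}$.

Our instances form a fraction $2^{h^2}\prod_{s=1}^h(4^s-1)\big/\prod_{s=1}^{2h}(2^s+1)>1/4$ of all Lagrangians. Consequently,
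$$\Pr[\exists i:\ d_i>g_i+j]\le16t\,2^{-j^2/2}.\tag{2}$$

*Step 2: Bob's samples can be replaced by noise.* Put $b_i=Ca_i$ and $y_i=b_i+M_i^B$. Let $\mathsf P$ be the law of $(a_i,y_i)_{i\le t}$. Let $\mathsf P_0$ be its law when each $y_i$ is instead a fresh uniform coset of $M_i^B$. The likelihood ratio is
$$R=2^{ht}\Pr_C[Ca_i\in y_i\text{ for all }i].$$

On $F$, Witt's theorem shows that $(Ca_i)_i$ is uniform among the independent tuples with the same symplectic Gram matrix as $(a_i)_i$. The number of these tuples is at least
$$\prod_{i=1}^t(2^{2h-i+1}-2^{i-1})\ge\tfrac12\,2^{2ht-\binom t2}.$$
A uniform element of $y_i$ is $b_i+m_i$, with $m_i$ uniform in $M_i^B$. Therefore
$$\mathbb E_{\mathsf P}[R1_F]\le2\cdot2^{\binom t2}\Pr[\mathrm{Gram}(b+m)=\mathrm{Gram}(b)].\tag{3}$$

Agreement in row $i$ means that $[b_i,m_s]=[m_i,b_s+m_s]$ for all $s<i$. Let $c_i=i-\dim\langle m_1,\dots,m_i\rangle$. Given $m_i$ and the past, $b_i$ is uniform, so row $i$ agrees with probability at most $2^{-(i-1)+c_{i-1}}$. Also, $c_i>c_{i-1}$ has conditional probability at most $2^{i-1-h}$. It follows that
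$$Y_i=2^{\binom i2+(t-i)c_i}\,1[\text{rows }1,\dots,i\text{ agree}]$$
satisfies $\mathbb E[Y_i\mid\text{past}]\le(1+2^{t-h})Y_{i-1}$. Hence $\mathbb EY_t\le2$, and (3) is at most $4$. By Cauchy–Schwarz,
$$\mathsf P(B)\le2\sqrt{\mathsf P_0(B)}\qquad\text{for every event }B\subseteq F.\tag{4}$$

*Step 3: $g_i$ stays small under $\mathsf P_0$.* Under $\mathsf P_0$, conditioned on all $t$ observed samples, the $a_i$ are independent and uniform on their observed cosets of $M_i^A$.

Suppose that $F$ holds and some $g_i$ exceeds $2j$. Let $\tau$ be the first index with $g_\tau>j+j\tau/t$, and put $M=M_\tau^A$. Call $i<\tau$ a *pivot* if $a_i\in M+U_i$. There are exactly $g_\tau>j$ pivots. Define
$$\sigma_i=\dim(M+M_i^A+U_i)-\dim(M+U_i).$$
The space $M+M_i^A+U_i$ contains both $M_i^A+U_i$ and $M\cap U_\tau$. By (1), these two intersect in $M\cap U_i$. Its dimension is thus at least
$$(h+i-1-g_i)+g_\tau-\dim(M\cap U_i)=\dim(M+U_i)+g_\tau-g_i.$$
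By the choice of $\tau$, this gives $\sigma_i\ge g_\tau-g_i>j(\tau-i)/t$.

Now fix $\tau$ and a set $I$ of more than $j$ earlier indices. Given the observed samples and $a_1,\dots,a_{i-1}$, the number $\sigma_i$ is determined, and $i$ is a pivot with probability at most $2^{-\sigma_i}$. The probability that every $i\in I$ is a pivot with $\sigma_i>j(\tau-i)/t$ is therefore at most
$$2^{-(j/t)\sum_{i\in I}(\tau-i)}\le2^{-j^3/(2t)}.$$
A union bound over $\tau$ and $I$, combined with (2) and (4), gives
$$\Pr[F\text{ and }d>3j]\le2\sqrt{t2^t}\;2^{-j^3/(4t)}+16t\,2^{-j^2/2}.$$
This implies the claim for large $h$. ∎

The tail in Lemma 3.2 is small enough to remain useful after the learner has acquired substantial information about $C$.

*Proof of Theorem 3.1.* Summing the lemma over $j$ gives $\mathbb E\,2^{d^31_F/(54h)}\le2^{O(h)}$ under the uniform prior.

Divide the samples into blocks of length $t$. Let $I_b$ be the mutual information between $C$ and the first $b$ blocks. Given those blocks, the next one follows a fixed $t$-sample strategy. Apply the Gibbs inequality
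$$\mathbb E_\mu f\le D(\mu\|\nu)+\log\mathbb E_\nu2^f$$
with $f=d^31_F/(54h)$, where $C$ follows the posterior under $\mu$ and the prior under $\nu$. Averaging over the earlier blocks yields $\mathbb E[d^31_F]=O(h(I_b+h))$. The event $F^c$ is exponentially unlikely for every $C$, so
$$\mathbb E\,d=O\big((h(I_b+h))^{1/3}\big).$$

Given the past, sample $i$ has at most $2^n$ possible values. Given $C$ as well, it has entropy $n-d_i$. Hence $I_{b+1}\le I_b+t\,\mathbb Ed$.

The numbers $u_b=(I_b+h)/h^2$ are bounded, so they satisfy $u_{b+1}\le Ku_b^{1/3}$ for a universal constant $K>1$. Since $u_0=1/h$, induction gives
$$u_b\le K^{3/2}h^{-3^{-b}}.$$
By Fano's inequality, learning $C$ requires $u_b=\Omega(1)$. This takes $\Omega(\log\log h)$ blocks. ∎

## 4. Learning without the other laboratory

Suppose now that Alice sends nothing. If the entanglement entropy is exactly $k$, Bob holds copies of a code state
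$$\rho_G=2^{-(r+k)}\sum_{S\in G}S,$$
where $G$ is a stabilizer group with $r=n_B-k$ generators. Every such group can occur. In this section there is no restriction on the measurement applied to each copy.

**Theorem 4.1 (Learning mixed stabilizer states).** *For all $r\ge1$ and $k\ge0$, learning $G$ from adaptive single-copy measurements of $\rho_G$ has sample complexity $\Theta(r2^k)$. More precisely, with $N\le r2^k/200$ copies, the success probability of any learner is less than $2/3$ and is $2^{-\Omega(r)}$.*

We first study one measurement on $m=r+k$ qubits. We may take all POVMs to be finite and of rank one, and write their elements as $2^mp(y)|\varphi_y\rangle\langle\varphi_y|$. Here $p$ is the outcome distribution for the maximally mixed state. Let $p_G$ be the distribution for $\rho_G$.

For Hermitian Pauli operators, write $\langle S\rangle_y=\langle\varphi_y|S|\varphi_y\rangle$ and define
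$$K(S,S')=\sum_yp(y)\langle S\rangle_y\langle S'\rangle_y,\qquad w(S)=K(S,S).$$
Since $p_G(y)/p(y)=\sum_{S\in G}\langle S\rangle_y$, we have
$$\sum_y\frac{p_G(y)^2}{p(y)}=W(G)+X(G),\tag{5}$$
where
$$W(G)=\sum_{S\in G}w(S)\ge1,\qquad X(G)=\sum_{\substack{S,S'\in G\\S\ne S'}}K(S,S').$$

**Lemma 4.2.** *For uniform $G$, we have $\mathbb EW\le1+2^{-k}$ and $\Pr[X>2^{-k}]\le8\cdot2^{-m}$.*

*Proof.* Fix a Hermitian Pauli $P_q$ for each label $q$, and regard $K$ as a matrix indexed by labels. It is positive semidefinite, and its trace is $2^m$ because each $\varphi_y$ is pure. For real $c$ and $A=\sum_qc_qP_q$,
$$c^{\mathsf T}Kc=\sum_yp(y)\langle A\rangle_y^2\le\sum_yp(y)\langle A^2\rangle_y=\|c\|^2.$$
Thus $\|K\|\le1$, and $\sum_{q,q'}K(q,q')^2\le2^m$.

A nonzero label lies in $V$ with probability $p_0=(2^r-1)/(4^m-1)$. Hence $\mathbb EW=1+(2^m-1)p_0\le1+2^{-k}$.

Note that $K(I,S)=0$ for $S\ne\pm I$. In particular $X=0$ when $r=1$, so assume $r\ge2$. Write
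$$X=\sum_{T\in G\setminus\{I\}}X_T,\qquad X_T=\sum_{S\in G}K(S,ST).$$
Changing the signs of $G$ by a character of $V$ multiplies $X_T$ by the value of that character at the label of $T$. Averaging over characters gives $\mathbb EX^2=\mathbb E\sum_TX_T^2$.

Condition on $T\in G$, and let $v$ be its label. The function $f(q)=K(P_q,P_qT)$ is well defined on $v^\perp/\langle v\rangle\cong\mathbb F_2^{2(m-1)}$, and $f(0)=0$. We have $X_T=2\sum_{q\in\bar V}f(q)$, where $\bar V=V/\langle v\rangle$ is a uniform isotropic subspace of dimension $r-1$.

The function $f$ sums to zero. Indeed, purity gives $\sum_q\langle P_q\rangle_y\langle P_qT\rangle_y=2^m\langle T\rangle_y$. The terms with $q\notin v^\perp$ are imaginary, and the right side averages to zero over $y$.

A given nonzero vector lies in $\bar V$ with probability $p_1\le2^{r+1-2m}$. Two distinct commuting nonzero vectors both lie in $\bar V$ with a probability $p_2$, which is zero if $r=2$ and otherwise equals
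$$p_1\frac{2^{r-1}-2}{2^{2m-3}-2}\le2^{2-m}p_1.$$
The matrix $(-1)^{[q,q']}$ on $\mathbb F_2^{2(m-1)}$ has norm $2^{m-1}$. Using $\sum f=0$, we obtain
$$\mathbb E\Big(\sum_{q\in\bar V}f(q)\Big)^2=(p_1-p_2)\|f\|^2+\frac{p_2}2\sum_{q,q'}(-1)^{[q,q']}f(q)f(q')\le2p_1\|f\|^2.$$
Finally, $\|f\|^2\le\frac12\sum_qK(q,q+v)^2$. Summing over $v$ gives
$$\mathbb EX^2\le4p_0p_12^m\le8\cdot2^{-m-2k}.$$
Markov's inequality for $X^2$ finishes the proof. ∎

The lemma does not bound the information per copy for an adaptive learner, who can make $W(G)$ large for the true group. We compensate by revealing a random stabilizer with probability proportional to $w$. The normalization of this choice is exactly $W(G)$, and it cancels the corresponding term in (5).

*Proof of Theorem 4.1.* For the upper bound, apply Lemma 2.2 with $q=k$. After $O(r2^k)$ updates, the basis contains a spanning set of $V$ with probability at least $9/10$. The read-out costs $O(r+k)\le O(r2^k)$ copies.

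For the lower bound, let $G$ be uniform, fix a deterministic learner, and put $\eta=2^{-k}$.

*Adding hints.* We maintain a subgroup $H_t\le G$, with $H_0$ trivial. It is used only in the analysis. Under the prior conditioned on $H\le G$, the quotient $G/H$ is a uniform stabilizer group on the code space of $H$, again with $k$ logical qubits.

Compress the $t$th POVM to the code space of $H_{t-1}$, where it still has rank one. Define $p_t$, $w_t$, $W_t$ and $X_t$ there as above, for the group $G/H_{t-1}$. Let $\overline W_t\le1+\eta$ be the mean of $W_t$ over all groups containing $H_{t-1}$.

At step $t$, independently of the outcome $y_t$, draw a *hint* $S_t\in G/H_{t-1}$ with probability $w_t(S_t)/W_t(G)$. Adjoin it to $H_{t-1}$ to form $H_t$. Let $\mathsf P$ be the joint law of $G$, the outcomes and the hints.

*A reference process.* We can also generate outcomes and hints without choosing $G$. Draw $y_t$ from $p_t$, and draw the signed logical Pauli $S_t$ with probability
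$$\frac{w_t(S_t)\,\Pr[S_t\in G/H_{t-1}\mid H_{t-1}\le G]}{\overline W_t},$$
where the conditional probability refers to the prior. In this process a hint is nontrivial with probability $1-1/\overline W_t\le\eta$.

Let $\mathsf Q_t$ be the law obtained by running this process for $t$ steps and then drawing $G$ uniformly among the groups containing $H_t$. The prior probabilities telescope, so the likelihood ratio of $\mathsf P$ to $\mathsf Q_t$ after $t$ steps is
$$R_t=\prod_{s=1}^t\frac{p_{G,s}(y_s)}{p_s(y_s)}\cdot\frac{\overline W_s}{W_s(G)},$$
where $p_{G,s}$ is the true distribution of the $s$th outcome. By (5), whenever $X_t(G)\le\eta$,
$$\mathbb E_{\mathsf P}[R_t\mid G,\text{past}]=R_{t-1}\,\overline W_t\,\frac{W_t(G)+X_t(G)}{W_t(G)}\le(1+\eta)^2R_{t-1}.\tag{6}$$

*Stopping.* Let $\tau$ be the first $t\ge0$ at which one of the following holds:

- (a) $H_t$ has at least $r/2$ independent generators;
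- (b) $t<N$ and $X_{t+1}(G)>\eta$;
- (c) $t=N$.

These conditions depend only on $G$ and the first $t$ steps. Optional stopping and (6) give $\mathbb E_{\mathsf P}R_\tau\le e^{2\eta N}$.

Let $F_t$ be the event that $\tau=t$ and that (a) holds, or (b) holds, or $t=N$ and the learner's answer is correct. Success implies one of the $F_t$. By Cauchy–Schwarz,
$$\mathsf P(\text{success})^2\le\Big(\sum_t\mathsf Q_t(F_t)\Big)\Big(\sum_t\mathbb E_{\mathsf P}[R_t1_{F_t}]\Big)\le e^{2\eta N}\sum_t\mathsf Q_t(F_t).$$

Assume that $\eta N\le r/200$. The laws $\mathsf Q_t$ share the same process of outcomes and hints. Case (a) therefore contributes in total at most
$$\binom N{\lceil r/2\rceil}\eta^{\lceil r/2\rceil}\le(e/100)^{r/2}.$$
If (a) fails, then under $\mathsf Q_t$ the quotient $G/H_t$ is conditionally uniform with $r'>r/2$ generators. By Lemma 4.2, case (b) contributes at most $8N2^{-k-r/2}\le(r/25)2^{-r/2}$. There are at least $3\cdot2^{r'}$ possible quotients, so a correct answer contributes at most $2^{-r/2}/3$. Altogether,
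$$\mathsf P(\text{success})^2\le e^{r/100}\left[\Big(\frac e{100}\Big)^{r/2}+\Big(\frac r{25}+\frac13\Big)2^{-r/2}\right].$$
The right side is below $0.44<4/9$ at $r=1$, and it decreases exponentially in $r$. ∎

One further copy determines the signs once the labels are known. The bound $\Omega(r2^k)$ thus also applies to learning the unsigned stabilizer group of a mixed state, the task of Ref. [9]. It does not decide the pure-state question of Ref. [1], since a pure logical state carries information that a code state lacks.

## 5. Conclusions and open questions

Two laboratories without quantum memory can learn a shared stabilizer state from $O(n\log n)$ copies, because the state supplies the entanglement that adaptive measurements need. Within difference sampling, the cut has a provably unbounded cost. A laboratory working alone pays $\Theta(2^k)$ copies for each of its generators, whatever it measures. Three questions remain.

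- *The exact cost of a cut.* We expect $\Theta(n\log n)$ to be the complexity of local difference sampling. Our lower bound treats the information from earlier blocks as arbitrary, which probably overestimates its usefulness.

- *General local measurements.* Theorem 3.1 does not cover learners that use individual outcomes or non-Clifford measurements. Can any single-copy protocol with local operations and classical communication reach $O(n)$ copies?

- *More laboratories.* Multipartite stabilizer states do not decompose into Bell pairs. How does the sample complexity grow with the number of parties?
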